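# Robust circuit estimation: unbiased error mitigation without a noise model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust shadow estimation [Chen, Yu, Zeng and Flammia, PRX Quantum 2, 030348 (2021)] reduces the noise of a randomized measurement to a factor that can be measured and divided out. It needs gate-independent, stationary, Markovian noise and a trusted input state. Here we show that an exact reduction of this kind exists for every quantum circuit. We give a randomized compilation that adds one ancilla, one rotation and two CNOT gates per $Z$ rotation, and at most one further CNOT per qubit. It attaches a sign to each outcome. The signed outcome distribution is exactly $f$ times the noiseless one, where $f$ is the mean sign. The noise may be coherent, gate-dependent, arbitrarily correlated and non-Markovian, and it may act on preparation, readout and all added gates. We assume only that it does not depend on the rotation angles. Consequently, $M$ expectation values can be estimated to accuracy $\varepsilon$ from $O(\varepsilon^{-2}f^{-2}\log M)$ runs, with no calibration stage and with error bars that remain valid under arbitrary drift. With $t$ ancillas, $f$ is positive whenever the compiled circuit runs without error with probability above $2^{-t}$. Finally, angle-dependent noise of strength $\xi<1$ is suppressed to $\xi^m$ by splitting each rotation into $m$ random pieces.

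## I. Introduction

Quantum processors now run circuits whose outputs are hard to check classically. The quantities of interest, such as energies, correlation functions and fidelities, are expectation values, and noise shifts them by unknown amounts. In this regime, error mitigation can be trusted only if its residual bias can be bounded without knowing the answer.

Two approaches are widely used. The first is probabilistic error cancellation [1, 2], which inverts a learned model of the noise. It is unbiased when the model is correct, so it depends on a tractable ansatz, as does its recent non-Markovian extension [3]. Spacetime noise inversion [4] replaces the model by a sampler of the circuit's Pauli errors, but it builds that sampler from error-corrected qubits with negligible noise.

The second approach supposes that noise multiplies all expectation values by a common factor, and divides by it [5]. This needs no detailed model. For non-Clifford circuits, however, the supposition is known only approximately, for random circuits [6] or after partial twirling [7]. Large experiments validate it empirically [8].

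For measurements, the second approach has an exact version. Chen, Yu, Zeng and Flammia [9] observed that the random Clifford gate in shadow estimation [10] twirls the noise into one number, which can be calibrated at a cost independent of the system size. They assumed gate-independent, stationary, Markovian noise and a trusted state $|\mathbf 0\rangle$. They left open the effects of gate dependence and non-Markovianity, and the relation of their method to error mitigation in general. Brieger et al. [11] later showed that gate-dependent noise can make the calibration increase the bias. Subsequent protocols handle such noise when it is known or approximately local [12–14].

In this work, we show that the noise of an entire circuit can be reduced to one number, exactly and with constant gate overhead. An ancilla runs two independently randomized versions of the circuit in superposition on the same qubits. Whatever the noise does, the averaged interference between them is proportional to the ideal output, and the constant of proportionality is read from the same data.

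The only operations we trust are $Z$ rotations, which many platforms implement in software [15]. Section VII relaxes this assumption too. To our knowledge, no earlier constant-overhead method is exactly unbiased for general circuits without information about the noise.

## II. Preliminaries

Let $R_q(\theta)=e^{-i\theta Z_q/2}$. Up to a global phase, every $n$-qubit circuit of one- and two-qubit gates can be written, at a constant-factor increase in size, as

$$U(\boldsymbol\theta)=C_T R_{q_T}(\theta_T)\cdots C_1R_{q_1}(\theta_1)C_0, \tag{1}$$

where the $C_j$ are Clifford circuits. We call the $C_j$ and $q_j$ the *skeleton* of the circuit. The ideal output distribution is

$$p_{\boldsymbol\theta}(x)=|\langle x|U(\boldsymbol\theta)|\mathbf 0\rangle|^2 .$$

Our task is to estimate $\mu_i=\sum_x p_{\boldsymbol\theta}(x)o_i(x)$ for functions $o_1,\dots,o_M$. We write $\mathbb 1_x$ for the indicator that a run outputs $x$.

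We use Pauli-frame randomization [16, 17], but keep track of the phase of the frame. A *key* is a pair $(u,s)\in\{0,1\}^n\times\{0,1,2,3\}^T$. Put $Q_0=C_0Z^uC_0^\dagger$. For $j=1,\dots,T$, let $\eta_j=1$ if $Q_{j-1}$ commutes with $Z_{q_j}$, and $\eta_j=-1$ otherwise. Set

$$\alpha_j=\eta_j\theta_j+\pi s_j,\qquad Q_j=C_j(-iZ_{q_j})^{s_j}Q_{j-1}C_j^\dagger . \tag{2}$$

The $\alpha_j$ are real numbers and are not reduced modulo $2\pi$. The *frame* of the key is $Q=Q_T$. It has the form $i^\kappa X^aZ^b$ with $a,b\in\{0,1\}^n$, and it does not depend on $\boldsymbol\theta$.

Since $R_q(\pi)=-iZ_q$, we have $R_{q_j}(\alpha_j)Q_{j-1}=(-iZ_{q_j})^{s_j}Q_{j-1}R_{q_j}(\theta_j)$. Induction on $j$ gives

$$U(\boldsymbol\alpha)Z^u=Q\,U(\boldsymbol\theta). \tag{3}$$

## III. Robust circuit estimation

Until Sec. VII we make one assumption about the device.

**Assumption 1** (Angle-independent noise). *In each round, the qubits and their environment start in an arbitrary joint state. They undergo the ideal $Z$ rotations, interleaved with arbitrary joint channels, and are read out by an arbitrary joint POVM. The state, channels and POVM may depend on the skeleton being run and on everything that happened in earlier rounds. They do not otherwise depend on the angles or random choices of the current round.*

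This places no restriction on the errors of preparation, readout or Clifford gates, including the single-qubit Clifford gates. The rotations may also be noisy, provided that their noise is the same for all angles.

Our protocol is as follows. The ancilla is the control of every added CNOT.

> **Algorithm 1: Robust circuit estimation (RCircuit)**
>
> **Input:** a circuit (1), functions $o_1,\dots,o_M$, and a number of rounds $N$.
>
> **For** $r=1,\dots,N$:
>
> 1. Draw two independent uniform keys. Compute their angles $\boldsymbol\alpha,\boldsymbol\alpha'$ and frames $Q=i^\kappa X^aZ^b$, $Q'=i^{\kappa'}X^{a'}Z^{b'}$.
> 2. Set $\phi_j^\pm=(\alpha_j\pm\alpha_j')/2$ and $w=a\oplus a'$. Write $\kappa'-\kappa\equiv c+2e \pmod 4$ with $c,e\in\{0,1\}$.
> 3. Prepare the ancilla in $|+\rangle$ and the data in $|\mathbf 0\rangle$. Run the circuit, replacing rotation $j$ by the following sequence on qubit $q_j$:
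> $$R(\phi_j^+),\quad \mathrm{CNOT},\quad R(\phi_j^-),\quad \mathrm{CNOT}.$$
> 4. Apply a CNOT to each data qubit $q$ with $w_q=1$.
> 5. Measure the data in the computational basis, obtaining $y$. Measure $X$ on the ancilla if $c=0$, and $Y$ if $c=1$, obtaining $\tau=\pm1$.
> 6. Record $x_r=y\oplus a$ and $\sigma_r=\tau\,(-1)^{e+(b\oplus b')\cdot x_r}$.
>
> **Return** $\hat f=\frac1N\sum_r\sigma_r$ and, if $\hat f\ne0$, the estimates $\hat o_i=\sum_r\sigma_r o_i(x_r)\big/\sum_r\sigma_r$.

The compiled skeleton depends on the keys only through $(w,c)$, which we call the *setting*.

Consider first a noiseless round. The sequence in step 3 is the standard circuit for a controlled rotation [18]. It applies $R(\alpha_j)$ when the ancilla is $|0\rangle$ and $R(\alpha_j')$ when it is $|1\rangle$. Write $U(\boldsymbol\theta)|\mathbf 0\rangle=\sum_x\psi_x|x\rangle$. By (3), the state after step 4 is

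$$\sum_x i^\kappa(-1)^{b\cdot x}\psi_x\;\frac{|0\rangle+i^c(-1)^{e+(b\oplus b')\cdot x}|1\rangle}{\sqrt2}\otimes|x\oplus a\rangle . \tag{4}$$

Hence, for every pair of keys, a noiseless round gives $\sigma=+1$ and $x\sim p_{\boldsymbol\theta}$.

The effect on errors can be understood informally as follows. Ordinary twirling puts the same frame on the ket and the bra, so a Pauli error $E\rho E$ survives it. Measuring the ancilla instead selects a term whose ket and bra carry independent frames. A harmful error then acquires a random sign and averages to zero.

Two features make this cancellation complete. First, the sign of each angle follows the frame separately in each branch, so errors along the axis of a non-Clifford rotation are also caught. Second, $s_j$ takes four values. Adding $2$ to $s_j$ changes only the sign of one ideal branch, but it shifts both physical angles by $\pi$. Averaging over this shift handles faults on the ancilla and the added gates.

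## IV. Robust circuit estimation using a single ancilla

Our main result is an exact identity.

**Theorem 1.** *Under Assumption 1, and conditioned on all earlier rounds, a round of* **RCircuit** *satisfies*

$$\mathbb E[\sigma\,\mathbb 1_x]=f\,p_{\boldsymbol\theta}(x)\qquad\text{for all }x, \tag{5}$$

*where $f=\mathbb E[\sigma]$ does not depend on $\boldsymbol\theta$.*

The proof is in Appendix A. The noise can change the size of the signal but not its shape. Since $f$ is the mean of the recorded signs, no separate calibration is needed.

**Theorem 2** (Informal). *Let $|o_i|\le1$. Under Assumption 1, with high probability and for all $i$,*

$$|\hat o_i-\mu_i|=O\!\left(\frac1{|\hat f|}\sqrt{\frac{\log M}{N}}\right). \tag{6}$$

*If the time average of $f$ is at least $f_0>0$, then $N=O(\varepsilon^{-2}f_0^{-2}\log M)$ rounds give accuracy $\varepsilon$.*

Theorem 7 in Appendix B gives the precise statement. The error bar (6) is computed from the data, and it is valid for noise of any strength that changes adaptively between rounds. The next proposition, also proved there, bounds $f$ from below.

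**Proposition 1.**

*(a) If the noisy process is a mixture in which the noiseless process has weight at least $F$, then $f\ge2F-1$.*

*(b) Suppose that the noise consists of independent Pauli channels, and that for every setting all Pauli fidelities of the $l$-th channel are at least $\lambda_l\ge0$. Then $f\ge\prod_l\lambda_l$.*

Part (b) applies even when an error-free round is exponentially unlikely. For example, suppose that the original circuit has $G$ two-qubit gates and that the noise is depolarization with parameter $\lambda$ after each two-qubit gate. The sampling overhead is then at most $\lambda^{-2(G+2T+n)}$. Exponential growth with the amount of noise is a general limitation of error mitigation [19, 20].

One may also Pauli-twirl the Clifford gates to bring the noise closer to the form in (b). The twirl uses randomness independent of the keys and counts as part of the device. Its imperfections therefore cannot bias the estimate.

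The classical cost per round is that of propagating two Pauli operators through the circuit. To avoid routing every rotation through one ancilla, give each data qubit a neighboring partner and prepare the partners in a GHZ state. Control each added CNOT from the partner of its target. In step 5, measure one partner as prescribed and the others in $X$, and take the product of the outcomes as $\tau$. The proofs are unchanged. Apart from the GHZ preparation, the depth grows only by a constant factor.

## V. Robust circuit estimation using several ancillas

With one ancilla, noise that flips $\tau$ in half of the rounds gives $f=0$. Nesting the protocol removes this threshold.

The compiled circuit is again of the form (1), so it can be compiled again with fresh keys. After $t$ levels it has $t$ ancillas, $2^tT$ rotations and at most $2^{t+1}T+t(n+t)$ added CNOTs. Decoding from the last level to the first gives signs $\sigma^{(t)},\dots,\sigma^{(1)}$ and an outcome $x$. We *accept* a round if all its signs are $+1$, and give it the weight

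$$W=\frac{2^t\,\mathbb 1_{\rm acc}-1}{2^t-1}.$$

For $t=1$, this is $\sigma$.

**Theorem 3.** *Under Assumption 1, and conditioned on all earlier rounds,*

$$\mathbb E[W\,\mathbb 1_x]=f\,p_{\boldsymbol\theta}(x),\qquad f=\frac{2^t\Pr[{\rm acc}]-1}{2^t-1}, \tag{7}$$

*and $f$ does not depend on $\boldsymbol\theta$. If the noiseless process has weight at least $F>0$, then $\Pr[{\rm acc}]\ge F$. In that case the accepted outcomes are within total variation distance $2^{-t}(1-F)/F$ of $p_{\boldsymbol\theta}$.*

Theorem 2 thus applies with $W$ in place of $\sigma$ whenever $F>2^{-t}$, where $F$ refers to the nested circuit. The protocol also produces approximate samples from the ideal distribution.

The number of rotations is optimal within a natural class. Call a scheme *single-loading* if, for every value of its random choices, each $\theta_j$ occurs in exactly one rotation, whose angle is $\pm\theta_j$ plus a constant. Its random choices, other gates and decoding must be independent of $\boldsymbol\theta$. Our scheme is single-loading: $\theta_j$ occurs only in $\phi_j^+$ if $\eta_j=\eta_j'$, and only in $\phi_j^-$ otherwise.

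**Proposition 2.** *Consider a single-loading scheme with $S$ rotations for the circuit $\bigotimes_{j=1}^T HR(\theta_j)H$. Suppose that its weight always satisfies $W\ge-1/(K-1)$, where $K>1$, and that without noise it gives $W=1$ and $x\sim p_{\boldsymbol\theta}$. If $\mathbb E[W\mathbb 1_x]\propto p_{\boldsymbol\theta}(x)$ under a $Z$ error on any one rotation, then $S\ge KT$.*

Our scheme attains equality with $K=2^t$. Both results are proved in Appendix C.

## VI. Application to shadow estimation

Shadow estimation appends a random change of basis to the circuit. We implement it with a fixed skeleton, so that only its angles are random. By Theorem 1, the factor $f$ is then the same for every basis.

A local Clifford gate needs three rotations per qubit. A random stabilizer basis can be measured using local Clifford gates, CZ gates on the edges of a graph, and Hadamard gates [21]. Each CZ can be switched on or off using two CNOTs and three rotations, so $O(n^2)$ rotations suffice.

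**Theorem 4** (Informal). *Let $|\psi\rangle$ be the ideal output of a circuit. Suppose that Assumption 1 holds for the combined preparation and measurement circuit, and that the time average of $f$ is at least $f_0>0$. Then $M$ values $\langle\psi|O_i|\psi\rangle$ can be estimated to accuracy $\varepsilon$, with high probability, from*

- *$O(4^k\varepsilon^{-2}f_0^{-2}\log M)$ rounds with local Clifford bases, if each $O_i$ acts on $k$ qubits and $\|O_i\|_\infty\le1$;*
- *$O(\varepsilon^{-4}f_0^{-2}\log M)$ rounds with global Clifford bases, if $\operatorname{Tr}(O_i^2)\le1$.*

Appendix D gives the details. Unlike the protocol of [9], this also removes the errors made in preparing $|\psi\rangle$. The analogue of the first bound was proved in [9] for product noise. The second bound has an extra factor $\varepsilon^{-2}$, because we truncate the estimator to control its variance under arbitrary noise.

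If the state comes from an unknown source, errors at the input cannot be distinguished from the state without a reference. The next theorem, proved in Appendix A, shows that all other errors can be moved to the input.

**Theorem 5.** *Let the data start in an arbitrary state $\rho$, uncorrelated with the ancilla and the environment. Run* **RCircuit** *with $u=u'=\mathbf 0$. Under Assumption 1, there is a linear map $\mathcal N$ on Hermitian matrices, independent of $\boldsymbol\theta$, such that*

$$\mathbb E[\sigma\,\mathbb 1_x]=\langle x|U(\boldsymbol\theta)\,\mathcal N(\rho)\,U(\boldsymbol\theta)^\dagger|x\rangle .$$

In this sense the compilation makes the noise of any measurement ensemble exactly gate-independent.

## VII. Angle-dependent noise

We now allow the errors of the rotations to depend on their angles.

**Assumption 2.** *A rotation gate with requested angle $\varphi\in\mathbb R/2\pi\mathbb Z$ implements a channel $\mathcal G(\varphi)$ on the qubits and environment, measurable in $\varphi$. There are angle-independent channels $\Lambda,\Lambda'$ such that*

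$$\|\mathcal G(\varphi)-\Lambda\,\mathcal R(\varphi)\,\Lambda'\|_\diamond\le\xi\qquad\text{for all }\varphi,$$

*where $\mathcal R(\varphi)$ is the ideal rotation channel. These channels may differ between gates. Everything else is as in Assumption 1.*

No operation is now assumed to be exact. For instance, a gate may over-rotate by an angle-dependent amount, or leak information about its angle to an environment that affects later gates.

We replace each rotation $R(\phi)$ in Algorithm 1 by $m$ consecutive rotations. Their angles are uniformly random subject to summing to $\phi$ modulo $2\pi$, and are drawn independently for different rotations.

**Theorem 6.** *Under Assumption 2, and conditioned on all earlier rounds, there is a number $f$, independent of $\boldsymbol\theta$, such that*

$$\sum_x\big|\mathbb E[\sigma\mathbb 1_x]-f\,p_{\boldsymbol\theta}(x)\big|\le\Delta:=(1+\xi^m)^{2T}-1 . \tag{8}$$

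*The error bar (6) holds with an additional term $2\Delta/|\hat f|$.*

The proof is in Appendix E. When $2T\xi^m\le1$, we have $\Delta\le4T\xi^m$. Taking $m=2$ already removes the first-order bias, without any additional entangling gates. The extra rotations can themselves lower $f$, so increasing $m$ improves the bound only while $\Delta$ decreases faster than $f$.

## VIII. Concluding remarks

We have shown that one ancilla and a constant gate overhead turn all angle-independent noise into a measurable rescaling of the output. This extends the principle of robust shadow estimation from measurements to arbitrary circuits. It also removes the need for gate-independent Clifford errors, stationarity, Markovianity and trusted preparation.

The closest earlier methods are coherent Pauli checks [22, 23], from which we take the idea of cancelling errors by ancilla-controlled Pauli operators. They protect Clifford circuits, or errors that anticommute with a check which passes through the circuit. Symmetric channel verification [24] extends them to general symmetries and has a one-ancilla version that tolerates ancilla noise. Its Pauli checks cannot detect errors along the rotation axes, and its theory assumes noiseless check gates. We avoid the first obstacle by changing the rotations themselves, and Theorem 1 covers every added gate.

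Randomization hidden from the noise is also the basis of verified delegation [25] and accreditation [26], which detect errors or bound their effect. Yang, Kashefi and Ollivier [27] combine verification with probabilistic error cancellation. For sampling at very small error, verification with error-detecting codes scales better than the factor $2^t$ in Theorem 3. What is new here is an exactly vanishing bias at fixed overhead.

Learning-based mitigation [28] also allows correlated noise when single-qubit gates are trusted, but it must train a correction on Clifford circuits. Among our proof tools, the four-point average is a form of phase cycling from magnetic resonance [29]. The analysis in Sec. VII follows the convolution view of gate-dependent noise [30], and martingale bounds were used for shadows with non-identical rounds in [31].

Two questions remain. When non-Clifford rotations are the dominant source of error, as on early fault-tolerant devices, Theorem 6 may be costly, and we do not know whether an exact version exists. We also do not know whether a scheme outside the single-loading class can use fewer than two rotations per angle.

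## References

[1] K. Temme, S. Bravyi, J. M. Gambetta, Phys. Rev. Lett. 119, 180509 (2017).

[2] E. van den Berg, Z. K. Minev, A. Kandala, K. Temme, Nat. Phys. 19, 1116 (2023).

[3] *Learning and mitigating non-Markovian noise in quantum processors*, arXiv:2612.25327.

[4] H. Xie, N. Yoshioka, K. Tsubouchi, Y. Li, arXiv:2504.12864.

[5] M. Urbanek et al., Phys. Rev. Lett. 127, 270502 (2021).

[6] A. M. Dalzell, N. Hunter-Jones, F. G. S. L. Brandão, Commun. Math. Phys. 405, 78 (2024).

[7] K. Tsubouchi, Y. Mitsuhashi, K. Sharma, N. Yoshioka, arXiv:2405.07720.

[8] S. V. Barron et al., arXiv:2607.25998.

[9] S. Chen, W. Yu, P. Zeng, S. T. Flammia, PRX Quantum 2, 030348 (2021), arXiv:2011.09636.

[10] H.-Y. Huang, R. Kueng, J. Preskill, Nat. Phys. 16, 1050 (2020).

[11] R. Brieger, M. Heinrich, I. Roth, M. Kliesch, arXiv:2310.19947.

[12] H. Jnane, J. Steinberg, Z. Cai, H. C. Nguyen, B. Koczor, PRX Quantum 5, 010324 (2024).

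[13] R. M. S. Farias, R. D. Peddinti, I. Roth, L. Aolita, arXiv:2405.06022.

[14] Q. Zhang, D. Qin, Z. You, F. Xu, J. Eisert, Y. Zhou, arXiv:2507.13237.

[15] D. C. McKay et al., Phys. Rev. A 96, 022330 (2017).

[16] E. Knill, Nature 434, 39 (2005).

[17] J. J. Wallman, J. Emerson, Phys. Rev. A 94, 052325 (2016).

[18] A. Barenco et al., Phys. Rev. A 52, 3457 (1995).

[19] R. Takagi, S. Endo, S. Minagawa, M. Gu, npj Quantum Inf. 8, 114 (2022).

[20] Y. Quek et al., Nat. Phys. 20, 1648 (2024).

[21] M. Van den Nest, J. Dehaene, B. De Moor, Phys. Rev. A 69, 022316 (2004).

[22] A. Gonzales, R. Shaydulin, Z. Saleem, M. Suchara, arXiv:2206.00215.

[23] E. van den Berg et al., arXiv:2212.03937.

[24] K. Tsubouchi, Y. Mitsuhashi, R. Takagi, N. Yoshioka, arXiv:2503.13114.

[25] J. F. Fitzsimons, E. Kashefi, Phys. Rev. A 96, 012303 (2017).

[26] S. Ferracin, T. Kapourniotis, A. Datta, New J. Phys. 21, 113038 (2019).

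[27] B. Yang, E. Kashefi, H. Ollivier, arXiv:2607.25704.

[28] A. Strikis, D. Qin, Y. Chen, S. C. Benjamin, Y. Li, PRX Quantum 2, 040330 (2021).

[29] G. Bodenhausen, H. Kogler, R. R. Ernst, J. Magn. Reson. 58, 370 (1984).

[30] S. T. Merkel, E. J. Pritchett, B. H. Fong, Quantum 5, 581 (2021).

[31] L. Zambrano, arXiv:2603.05137.

[32] D. A. Freedman, Ann. Probab. 3, 100 (1975).

## Appendix A: Correctness of RCircuit

### 1. Two lemmas

A function of angles $\boldsymbol\phi$ has *degree one* if it is a linear combination of the functions $e^{i\mathbf m\cdot\boldsymbol\phi}$ with every $m_l\in\{-1,0,1\}$. The following is the only consequence of Assumption 1 needed for Theorem 1.

**Lemma 1.** *Under Assumption 1, for a fixed history and skeleton, every outcome probability has degree one in the rotation angles.*

*Proof.* Let $\Pi_0,\Pi_1$ be the computational-basis projectors of the rotated qubit. Then

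$$R(\phi)\rho R(\phi)^\dagger=\Pi_0\rho\Pi_0+\Pi_1\rho\Pi_1+e^{-i\phi}\Pi_0\rho\Pi_1+e^{i\phi}\Pi_1\rho\Pi_0 .$$

An outcome probability is linear in each rotation channel, and nothing else in it depends on the angles. ∎

**Lemma 2.** *Let $\Gamma(\boldsymbol\alpha)=\sum_{\boldsymbol\nu}\Gamma_{\boldsymbol\nu}e^{i\boldsymbol\nu\cdot\boldsymbol\alpha/2}$, with matrix coefficients and $\boldsymbol\nu\in\{-3,\dots,3\}^T$. Fix $\boldsymbol\theta$ and $u$, and let $\boldsymbol\alpha$ be given by (2) with $s$ uniform. Then $\mathbb E_s\,\Gamma(\boldsymbol\alpha)=\Gamma_{\mathbf 0}$.*

*Proof.* Take $\boldsymbol\nu\ne\mathbf 0$, and let $j$ be the last index with $\nu_j\ne0$. Condition on $s_1,\dots,s_{j-1}$. This fixes $\alpha_1,\dots,\alpha_{j-1}$ and $\eta_j$. Hence $e^{i\boldsymbol\nu\cdot\boldsymbol\alpha/2}$ is a constant times $i^{\nu_js_j}$. Its average over $s_j\in\{0,1,2,3\}$ is zero, because $4\nmid\nu_j$. ∎

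### 2. The rescaling identity

We state the identity without assuming positivity, since Appendix E needs this generality.

**Proposition 3.** *For each setting $(w,c)$ and outcome $(y,\tau)$, let $P_{w,c}(y,\tau\,|\,\boldsymbol\phi)$ be a real function of degree one in the $2T$ angles $\phi_j^\pm$. With the notation of Algorithm 1, define*

$$\mathcal S_{\boldsymbol\theta}(x)=\mathbb E_{\rm keys}\Big[(-1)^{e+(b\oplus b')\cdot x}\sum_{\tau=\pm1}\tau\,P_{w,c}(x\oplus a,\tau\,|\,\boldsymbol\phi)\Big].$$

*Then $\mathcal S_{\boldsymbol\theta}(x)=f\,p_{\boldsymbol\theta}(x)$ for a real number $f$ independent of $x$ and $\boldsymbol\theta$.*

*Proof.* We first collect the responses to all settings in one matrix. Regard $\boldsymbol\alpha,\boldsymbol\alpha'$ as free variables, with $\phi_j^\pm=(\alpha_j\pm\alpha_j')/2$. Put

$$D_{w,c}(y)=\sum_\tau\tau P_{w,c}(y,\tau\,|\,\boldsymbol\phi).$$

Define a $2^n\times2^n$ matrix $J(\boldsymbol\alpha,\boldsymbol\alpha')$ by

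$$\langle y|J|y\oplus w\rangle=D_{w,0}(y)-iD_{w,1}(y). \tag{A1}$$

For fixed keys,

$$\langle x|Q^\dagger JQ'|x\rangle=i^{c}(-1)^{e+(b\oplus b')\cdot x}\big[D_{w,0}(x\oplus a)-iD_{w,1}(x\oplus a)\big].$$

For both values of $c$, its real part is $(-1)^{e+(b\oplus b')\cdot x}D_{w,c}(x\oplus a)$. Therefore

$$\mathcal S_{\boldsymbol\theta}(x)=\operatorname{Re}\,\langle x|\,\mathbb E_{\rm keys}\big[Q^\dagger J(\boldsymbol\alpha,\boldsymbol\alpha')Q'\big]\,|x\rangle . \tag{A2}$$

Next, define

$$\Gamma(\boldsymbol\alpha,\boldsymbol\alpha')=U(\boldsymbol\alpha)^\dagger J(\boldsymbol\alpha,\boldsymbol\alpha')\,U(\boldsymbol\alpha').$$

By (3), $Q=U(\boldsymbol\alpha)Z^uU(\boldsymbol\theta)^\dagger$, and similarly for $Q'$. Thus

$$Q^\dagger JQ'=U(\boldsymbol\theta)\,Z^u\,\Gamma(\boldsymbol\alpha,\boldsymbol\alpha')\,Z^{u'}\,U(\boldsymbol\theta)^\dagger . \tag{A3}$$

We now bound the frequencies of $\Gamma$. Each monomial in $J$ is a product over $j$ of factors

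$$e^{i(m^+\phi_j^++m^-\phi_j^-)}=e^{i(m^++m^-)\alpha_j/2}\,e^{i(m^+-m^-)\alpha_j'/2},$$

where $|m^+\pm m^-|\le2$. Each monomial in $U(\boldsymbol\alpha)$ is a product of factors $e^{\pm i\alpha_j/2}$. Hence $\Gamma$ is a combination of the functions $e^{i(\boldsymbol\nu\cdot\boldsymbol\alpha+\boldsymbol\nu'\cdot\boldsymbol\alpha')/2}$ with $\boldsymbol\nu,\boldsymbol\nu'\in\{-3,\dots,3\}^T$.

Let $\bar\Gamma$ be its constant coefficient, which does not depend on $\boldsymbol\theta$. Applying Lemma 2 to $s$ and then to $s'$ gives $\mathbb E_{s,s'}\Gamma=\bar\Gamma$ for every $u,u'$. Since $\mathbb E_uZ^u=|\mathbf 0\rangle\langle\mathbf 0|$, averaging (A3) gives

$$\mathbb E_{\rm keys}[Q^\dagger JQ']=\langle\mathbf 0|\bar\Gamma|\mathbf 0\rangle\;U(\boldsymbol\theta)|\mathbf 0\rangle\langle\mathbf 0|U(\boldsymbol\theta)^\dagger .$$

By (A2), the claim holds with $f=\operatorname{Re}\langle\mathbf 0|\bar\Gamma|\mathbf 0\rangle$. ∎

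*Proof of Theorem 1.* The fresh keys are independent of the history. By Lemma 1, Proposition 3 applies to the conditional outcome probabilities, for which $\mathcal S_{\boldsymbol\theta}(x)=\mathbb E[\sigma\mathbb 1_x]$. Summing over $x$ gives $f=\mathbb E[\sigma]$. ∎

*Proof of Theorem 5.* The outcome probabilities are linear in $\rho$, so $\bar\Gamma$ is linear in $\rho$. Set $u=u'=\mathbf 0$ in (A3) and average over $s,s'$. Then (A2) gives the claim with $\mathcal N(\rho)=(\bar\Gamma+\bar\Gamma^\dagger)/2$. ∎

## Appendix B: Sample complexity of RCircuit

### 1. Error bars

We use the following standard consequence of Freedman's inequality.

**Lemma 3** ([32]). *Let $Y_1,\dots,Y_N$ be martingale differences with $|Y_r|\le\beta$, whose conditional variances sum to at most $V$. For $L>0$, with probability at least $1-2e^{-L}$,*

$$\Big|\sum_rY_r\Big|\le\sqrt{2VL}+\tfrac23\beta L .$$

To cover all our applications, let each round draw its angles $\boldsymbol\theta$ afresh from a fixed distribution, possibly a point mass. Let the real functions $o_i(\boldsymbol\theta,x)$ satisfy

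$$|o_i|\le B,\qquad \mathbb E_{\boldsymbol\theta}\max_x o_i(\boldsymbol\theta,x)^2\le v,$$

and put $\mu_i=\mathbb E_{\boldsymbol\theta}\sum_xp_{\boldsymbol\theta}(x)o_i(\boldsymbol\theta,x)$.

**Theorem 7.** *Suppose that round $r$ outputs $(W_r,x_r)$ with $|W_r|\le1$. Suppose also that, given the history, there is a number $f_r$ such that for all $\boldsymbol\theta$,*

$$\sum_x\big|\mathbb E[W_r\mathbb 1_x\,|\,\boldsymbol\theta]-f_rp_{\boldsymbol\theta}(x)\big|\le\Delta .$$

*Define $\hat f$ and $\hat o_i$ as in Algorithm 1, with $W_r$ in place of $\sigma_r$. Let $0<\delta<1$ and $L=\ln(2M/\delta)$. With probability at least $1-\delta$, either $\hat f=0$ or, for all $i$,*

$$|\hat o_i-\mu_i|\le\frac1{|\hat f|}\left(\sqrt{\frac{8vL}N}+\frac{3BL}N+2B\Delta\right). \tag{B1}$$

*Suppose in addition that $\Delta=0$, that $\frac1N\sum_rf_r\ge f_0>0$ always holds, and that $\varepsilon^2\le v$. Then*

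$$N\ge\left(\frac{128\,v}{\varepsilon^2f_0^2}+\frac{12B}{\varepsilon f_0}\right)L \tag{B2}$$

*rounds give $|\hat o_i-\mu_i|\le\varepsilon$ for all $i$, with probability at least $1-2\delta$.*

*Proof.* Fix $i$ and put $A_r=W_r\,(o_i(\boldsymbol\theta_r,x_r)-\mu_i)$. When $\hat f\ne0$, we have $\sum_rA_r=N\hat f(\hat o_i-\mu_i)$.

Because $f_r$ does not depend on $\boldsymbol\theta$, the term $f_rp_{\boldsymbol\theta}$ contributes zero to the conditional mean of $A_r$. That mean therefore has absolute value at most $2B\Delta$. Also $|A_r|\le2B$. Since $|\mu_i|\le\sqrt v$, the conditional second moment of $A_r$ is at most $4v$.

Apply Lemma 3 to the centered $A_r$, with $\beta=4B$ and $V=4vN$. A union bound over $i$ gives (B1).

If $\Delta=0$, then $f_r$ is the conditional mean of $W_r$. The Azuma–Hoeffding inequality gives

$$\Pr[\hat f<f_0/2]\le e^{-Nf_0^2/8}\le e^{-16L}\le\delta .$$

Under (B2), each of the first two terms in parentheses in (B1) is at most $\varepsilon f_0/4$. This proves the second claim. ∎

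Theorem 2 is the case $B=v=1$ and $\Delta=0$, for $N\ge L$.

### 2. Size of the signal

*Proof of Proposition 1.* (a) A noiseless round has $\sigma=1$, and always $\sigma\ge-1$. Thus $f\ge F-(1-F)$.

(b) Since $f$ does not depend on $\boldsymbol\theta$, we may evaluate it at $\boldsymbol\theta=\mathbf 0$. Every physical angle is then a multiple of $\pi/2$, so for fixed keys the compiled circuit is Clifford. By step 6, $\sigma$ is the value of a signed Pauli observable, whose noiseless expectation is $1$.

Propagate this observable backward through the circuit. It remains a signed Pauli operator, and each noise channel multiplies it by one of that channel's Pauli fidelities. Its noisy expectation is therefore at least $\prod_l\lambda_l$. Averaging over the keys proves the claim. ∎

## Appendix C: RCircuit with several ancillas

*Proof of Theorem 3.* Call the original circuit level $0$. Fix a nonempty set $I\subseteq\{1,\dots,t\}$, let $l=\max I$, and put $\sigma_I=\prod_{i\in I}\sigma^{(i)}$. Condition on the keys below level $l$. This fixes the circuit at level $l-1$.

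For any setting and any angles of the level-$l$ circuit, consider the following procedure: compile it through the higher levels, run it, and decode its outcome while ignoring the higher signs. For fixed higher keys, the physical skeleton and the decoding do not depend on the level-$l$ angles. Each such angle occurs in exactly one physical rotation, with coefficient $\pm1$. By Lemma 1, the decoded outcome probabilities have degree one in these angles. This remains true after averaging over the higher keys.

Proposition 3 therefore applies at level $l$. When weighted by $\sigma^{(l)}$, the outcome distribution of the level-$(l-1)$ circuit is a multiple of its noiseless distribution. The multiple does not depend on $\boldsymbol\theta$. In the noiseless distribution, repeated use of (4) shows that all lower signs are $+1$ and $x\sim p_{\boldsymbol\theta}$.

Averaging over the lower keys gives $\mathbb E[\sigma_I\mathbb 1_x]=f^{(l)}p_{\boldsymbol\theta}(x)$, with $f^{(l)}$ independent of $\boldsymbol\theta$. Since $2^t\mathbb 1_{\rm acc}=\prod_i(1+\sigma^{(i)})$, we have

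$$W=\frac1{2^t-1}\sum_{I\ne\emptyset}\sigma_I .$$

Thus $\mathbb E[W\mathbb 1_x]=fp_{\boldsymbol\theta}(x)$. Summing over $x$ identifies $f$ as in (7).

Rearranging (7) gives

$$\Pr[x\,|\,{\rm acc}]-p_{\boldsymbol\theta}(x)=\frac{\Pr[x]-p_{\boldsymbol\theta}(x)}{2^t\Pr[{\rm acc}]} .$$

If the noiseless process has weight at least $F$, then $\Pr[{\rm acc}]\ge F$, and the unconditioned distribution of $x$ is within total variation distance $1-F$ of $p_{\boldsymbol\theta}$. The last claim follows. ∎

*Proof of Proposition 2.* Take $\boldsymbol\theta=\mathbf 0$, so that the ideal output is $x=\mathbf 0$. Put a $Z$ error on rotation $l$, and let $h_l$ be the probability that this rotation carries some $\theta_j$.

When it does, the round is identical to a noiseless round with $\theta_j=\pi$ and all other target angles zero. Such a round gives $W=1$ and $x\ne\mathbf 0$. In every other case, $W\mathbb 1_{x\ne\mathbf 0}\ge-1/(K-1)$. Proportionality to $p_{\mathbf 0}$ therefore implies

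$$0=\mathbb E[W\mathbb 1_{x\ne\mathbf 0}]\ge h_l-\frac{1-h_l}{K-1}.$$

Hence $h_l\le1/K$, and $T=\sum_lh_l\le S/K$. ∎

## Appendix D: Sample complexity of shadow estimation

We prove Theorem 4 by supplying $B$ and $v$ in Theorem 7, for $0<\varepsilon\le1$. Equation (B2) then gives explicit sample sizes, with success probability at least $1-2\delta$.

### 1. Local Clifford group

Write $O=\sum_P\gamma_PP$ in the Pauli basis on its $k$ qubits, so that $\sum_P\gamma_P^2\le\|O\|_\infty^2\le1$. If $|\chi_q\rangle$ is the state observed on qubit $q$, the standard estimator [10] is

$$o=\operatorname{Tr}\Big[O\bigotimes_q\big(3|\chi_q\rangle\langle\chi_q|-I\big)\Big].$$

Its noiseless mean is $\langle\psi|O|\psi\rangle$. Each tensor factor has trace norm $3$, so we may take $B=3^k$.

The variance argument of [10] can be made uniformly in the outcome. Write $P\sim\mathcal B$ if $P$ is diagonal in the measured basis $\mathcal B$. For every outcome, Cauchy–Schwarz gives

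$$o^2\le\Big(\sum_{P\sim\mathcal B}3^{|P|}|\gamma_P|\Big)^2\le4^k\sum_{P\sim\mathcal B}3^{|P|}\gamma_P^2,$$

because $\sum_{P\sim\mathcal B}3^{|P|}=4^k$. Since $\Pr[P\sim\mathcal B]=3^{-|P|}$, we may take $v=4^k$.

### 2. Global Clifford group

Let $O_0$ be the traceless part of $O$, let $|\chi\rangle$ be the observed stabilizer state, and put $o=(2^n+1)\langle\chi|O_0|\chi\rangle$. Without noise, its mean is $\langle\psi|O_0|\psi\rangle$ and its second moment is at most $3\operatorname{Tr}(O_0^2)\le3$ [10].

Truncate $o$ to $[-B,B]$, with $B=2/\varepsilon$. Since $\max(|o|-B,0)\le o^2/(4B)$, this changes the noiseless mean by at most $3\varepsilon/8$.

Apply Theorem 7 to the truncated estimator with $v=B^2$ and accuracy $\varepsilon/2$. Adding the known constant $\operatorname{Tr}(O)/2^n$ gives an estimate of $\langle\psi|O|\psi\rangle$ with error at most $\varepsilon$. ∎

## Appendix E: The effect of angle-dependent noise

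*Proof of Theorem 6.* Fix the history and the setting, and consider one of the $2T$ rotations. Absorb the angle-independent channels between its $m$ pieces into the gates. This preserves Assumption 2.

Write the $l$-th piece as $\mathcal G_l=\mathcal G_l^0+\mathcal D_l$, where $\mathcal G_l^0$ has degree one and $\|\mathcal D_l(\varphi)\|_\diamond\le\xi$. Averaging over the pieces gives the channel

$$\Phi(\phi)=\mathbb E\big[\mathcal G_m(\varphi_m)\cdots\mathcal G_1(\varphi_1)\big],\qquad \sum_l\varphi_l\equiv\phi\pmod{2\pi}.$$

Expand the product into $2^m$ terms. Suppose that a term contains some $\mathcal G_l^0$. The other $m-1$ angles are independent and uniform, with a distribution that does not involve $\phi$. Thus $\phi$ enters this term only through $\mathcal G_l^0(\phi-\sum_{i\ne l}\varphi_i)$, and the term has degree one in $\phi$.

The only remaining term is $\mathbb E[\mathcal D_m\cdots\mathcal D_1]$. Hence

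$$\Phi(\phi)=\Phi^0(\phi)+\mathcal E(\phi),\qquad \|\mathcal E(\phi)\|_\diamond\le\xi^m,$$

where $\Phi^0$ has degree one and preserves Hermiticity.

The splittings of different rotations are independent. The averaged outcome distribution $P$ is therefore obtained by using the corresponding $\Phi$ at each rotation. Let $P^0$ be obtained by using $\Phi^0=\Phi-\mathcal E$ instead. It is real and has degree one. Expanding in the maps $\mathcal E$, and using that every channel has diamond norm $1$, gives

$$\|P-P^0\|_1\le\sum_{j=1}^{2T}\binom{2T}{j}\xi^{mj}=\Delta$$

for every setting and all angles.

By Proposition 3, the signed distribution obtained from $P^0$ is exactly $fp_{\boldsymbol\theta}$, with $f$ independent of $\boldsymbol\theta$. Relabeling outcomes, multiplying by signs, summing over $\tau$ and averaging over keys do not increase the $\ell_1$ distance. This proves (8), and Theorem 7 gives the stated error bar. ∎
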